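\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\calP}{\mathcal P}
\newcommand{\calB}{\mathcal B}
\newcommand{\calF}{\mathcal F}
\newcommand{\var}{\operatorname{var}}
\newcommand{\artanh}{\operatorname{artanh}}

\title{Minimax Principal Component Analysis of Repeated Densities with Small and Large Sample Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A family of related densities can be learned from the mean and principal components of the log-densities. We derive minimax rates for this task when $n$ random densities of smoothness $s$, bounded above and below, are each seen through $m$ observations. Neither finite rank nor a model for the scores is assumed. The integrated squared risk has four regimes. It is exponentially small in $m$ up to $m\asymp\log n$, and we find the exact base. It then exceeds $(nm)^{-2s/(2s+1)}$ by a factor $\exp\{\Theta(\log^{s+1}n/m^s)\}$. At $m\asymp(\log n)^{1+1/(2s)}$ this factor falls abruptly to a constant. From $m\asymp n^{1/(2s)}$ on, the risk is of order $1/n$. Polylogarithmic sample sizes therefore give the rate known for directly measured curves. An explicit average of U-statistics attains the upper bounds. We also treat pointwise loss, which has a different threshold, and unequal sample sizes.
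\end{abstract}

\section{Introduction}

Many data sets record one variable in a large number of subpopulations, such as the age of patients under each of several hundred diagnoses. Most subpopulations are too small for nonparametric density estimation. Qiu, Dai and Zhu (2020) proposed to regard the densities as copies of a random density, to carry out functional principal component analysis (FPCA) of their logarithms, and to fit each small sample in the exponential family generated by the leading components. The method depends on how well this family can be trained. This paper determines how many observations a subpopulation needs in order to be useful for training.

The available guarantees concern large training samples. FPCA of densities goes back to Kneip and Utikal (2001), and transformations were developed by Petersen and M\"uller (2016) and Hron et al.\ (2016). In the transformation approach each density is first smoothed separately. For $n$ densities with bounded derivatives and $m$ observations from each, Qiu, Dai and Zhu (2020, Section 5) obtain a squared training error of order $n^{-1}+m^{-2/3}$. The second term does not decrease with $n$, and the bound reaches $n^{-1}$ only when $m\gtrsim n^{3/2}$. Small subpopulations are accordingly left out of training. Steyer and Greven (2023) include them by assuming a finite-dimensional Gaussian model.

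Much more is known when a random curve is measured directly with additive noise. Pooling then works for bounded $m$ (Yao, M\"uller and Wang 2005), and the minimax rate for a mean of smoothness $s$ is $n^{-1}+(nm)^{-2s/(2s+1)}$ (Cai and Yuan 2011). For covariances and eigenfunctions see Zhang and Wang (2016) and Yan and Yao (2026). These results start from unbiased measurements of the curve, and a sample from $p$ provides no unbiased measurement of $\log p(x)$. Two recent preprints treat other nonlinear targets, namely quantile functions (arXiv:2612.35086) and powers of a latent curve under replication (arXiv:2612.09269). We are not aware of earlier minimax results for the principal components of log-densities.

We show that the rate for directly measured curves is attainable, and we find the order of $m$ at which it becomes so. Under the smoothness condition of Qiu, Dai and Zhu, which is the case $s=1$, the integrated squared risks for the mean, the covariance and the leading eigenfunction are as follows.
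\begin{center}
\begin{tabular}{ll}
\toprule
Observations per subpopulation & Minimax risk\\
\midrule
$m\le c_0\log n$ & $e^{-\Theta(m)}$\\
$c_0\log n<m\le c_1\log^{3/2}n$ & $(nm)^{-2/3}\exp\{\Theta(\log^2n/m)\}$\\
$C_1\log^{3/2}n\le m\le n^{1/2}$ & $(nm)^{-2/3}$\\
$m\ge n^{1/2}$ & $n^{-1}$\\
\bottomrule
\end{tabular}
\end{center}
The sample size required for the parametric rate thus falls from $n^{3/2}$ to $n^{1/2}$. At $m=\log^2n$, a logarithmic error bound is replaced by one below $n^{-2/3}$.

To see why $\log n$ appears, take $p=1-\phi\cos\vartheta$, where $\phi$ is a small function with integral zero and $\vartheta$ is a random angle. The likelihood of $m$ observations is a trigonometric polynomial of degree $m$ in $\vartheta$. Higher frequencies in the law of $\vartheta$ are invisible, yet they change $E\log p$ by an amount exponentially small in $m$. The second threshold has a different cause. The logarithm multiplies together fluctuations of $p$ at different resolutions. Many such products, each too weak to detect, can add up to more than the usual smoothing bias. A martingale argument shows that they largely cancel in $L^2$ once $m$ exceeds a multiple of $(\log n)^{1+1/(2s)}$. Below that order we construct populations in which they do not cancel.

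Several of our tools are classical. Polynomial approximation combined with moment matching comes from the estimation of nonsmooth functionals (Lepski, Nemirovski and Spokoiny 1999; Cai and Low 2011; Wu and Yang 2016). A transition at $m\asymp\log n$ is known for binomial mixtures (Tian, Kong and Valiant 2017; Vinayak et al.\ 2019); see also Lee and Kennedy (2026). Truncation by total resolution is due to Smolyak (1963). Related truncations have been used for higher-order U-statistics (Kerkyacharian and Picard 1996; Robins et al.\ 2008), for Taylor series in many variables (Cohen, DeVore and Schwab 2011) and for sparse covariance estimation (Belhakem 2026). The new steps here are the cancellation inequality, which holds for products of every order, and the matching multiresolution lower bound.

Section 2 describes the model and the estimator, and Section 3 states the results. All proofs are in the Appendix.

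\section{Models and Methods}

\subsection{Data Setup and Goals}

Fix $s>0$, $M>1$ and $L>0$, and let $q$ be the largest integer strictly below $s$. The family $\calP$ consists of the densities on $[0,1]$ that satisfy the following condition.
\begin{itemize}
\item[(A1)] $1/M\le p\le M$, and $|p^{(q)}(x)-p^{(q)}(y)|\le L|x-y|^{s-q}$ for all $x,y$.
\end{itemize}
Our lower bounds use only infinitely differentiable densities. The results for $s=1$ and $L=M$ therefore also hold for the class in condition (A1) of Qiu, Dai and Zhu (2020).

Densities $p_1,\dots,p_n$ are drawn independently from an arbitrary unknown law $\nu$ on $\calP$, called the population. Given the densities, subpopulation $i$ supplies $N_i$ independent observations from $p_i$. Unless stated otherwise, $N_i=m$. For $p\sim\nu$ put
\[
f=\log p-\int_0^1\log p,\qquad \mu=Ef,\qquad G(x,y)=\operatorname{cov}\{f(x),f(y)\}.
\]
Let $(\lambda_j,\varphi_j)$ be the eigenpairs of $G$, in decreasing order. The $K$-dimensional approximating family consists of the densities proportional to $\exp(\mu+\sum_{j\le K}\theta_j\varphi_j)$.

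Write $\|\cdot\|$ for the Lebesgue $L^2$ norm in any number of variables. The quantities of interest are
\[
R_\mu=\inf_{\hat\mu}\sup_\nu E\|\hat\mu-\mu\|^2,\qquad
R_G=\inf_{\hat G}\sup_\nu E\|\hat G-G\|^2 .
\]
The risk $R_\varphi$ is defined in the same way for the loss $\min_\pm\|\hat\varphi\pm\varphi_1\|^2$, over populations with $\lambda_1-\lambda_2\ge\gamma$. Here $\gamma>0$ is fixed and sufficiently small in terms of $s,M,L$. Positive constants $c,C$, and those implicit in $\asymp$, depend only on $s,M,L,\gamma$ and may change from line to line.

\subsection{Proposed Training Step}

We estimate $E\log p(x)$ and $E\{\log p(x)\log p(y)\}$ by averaging one statistic per subpopulation. Each statistic has very small bias. Its variance may be large, since averaging will reduce it.

\subsubsection{Replacing the Logarithm by a Polynomial}

Let $\varrho=(M-1)/(M+1)$. As $\vartheta$ varies, $u=|1-\varrho e^{\mathrm i\vartheta}|^2/(1-\varrho^2)$ covers $[1/M,M]$ and is affine in $\cos\vartheta$. This gives the Chebyshev expansion
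\begin{equation}\label{cheb}
\log u=-\log(1-\varrho^2)-2\sum_{a\ge1}\frac{\varrho^a}{a}\cos a\vartheta=\sum_{a\ge0}\chi_a(u),
\end{equation}
where $\chi_a$ is a polynomial of degree $a$. For $k\ge1$ define
\[
P^{(1)}(u,v)=\sum_{a\le k}\chi_a(u),\qquad P^{(2)}(u,v)=\sum_{a+b\le k}\chi_a(u)\chi_b(v).
\]
Summing the tails shows that, on $[1/M,M]^2$, these approximate $\log u$ and $\log u\log v$ with errors at most
\begin{equation}\label{ek}
e_k^{(1)}=C\varrho^k/k,\qquad e_k^{(2)}=C\varrho^k\log(k+1)/k .
\end{equation}
We write $P$ and $e_k$ when a statement applies to both polynomials.

\subsubsection{Truncating across Resolutions}

For a dyadic number $h$, let $\Pi_h$ be the orthogonal projection onto piecewise polynomials of degree at most $q$ on the dyadic intervals of length $h$. For $s\le1$ this is a histogram. By Taylor's theorem and rescaling, $\|\Pi_hp-p\|_\infty\le Ch^s$ on $\calP$, and the projection kernel satisfies $\|\Pi_h(x,\cdot)\|^2\le C/h$.

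Choose a dyadic bandwidth $h_0$ and an integer depth $J\ge0$, and put $h_\ell=2^{-\ell}h_0$. Let $\kappa_0$ be the kernel of $\Pi_{h_0}$, and let $\kappa_\ell$ be that of $\Pi_{h_\ell}-\Pi_{h_{\ell-1}}$ for $\ell\ge1$. Define
\[
d_\ell(x)=\int\kappa_\ell(x,u)p(u)\,du,\qquad p_z(x)=\sum_{\ell\ge0}z^\ell d_\ell(x).
\]
At $z=1$ the series equals $p(x)$. With $[z^t]$ denoting the coefficient of $z^t$, set
\begin{equation}\label{F}
F_p(x,y)=\sum_{t=0}^J[z^t]\,P\{p_z(x),p_z(y)\}.
\end{equation}
This is a linear combination of products $\prod_{r=1}^jd_{\ell_r}(w_r)$ with $w_r\in\{x,y\}$, $j\le k$ and $\sum_r\ell_r\le J$.

Given $N\ge k$ observations $X_1,\dots,X_N$ from $p$, replace each product by the average of $\prod_r\kappa_{\ell_r}(w_r,X_{a_r})$ over distinct indices $a_1,\dots,a_j$. The resulting U-statistic $U(x,y)$ is unbiased for $F_p(x,y)$.

The index tuples need not be enumerated. Up to known factors, the required averages are coefficients of $\prod_{a\le N}\{1+\sum_{\ell,w}t_{\ell,w}\kappa_\ell(w,X_a)\}$ in the variables $t_{\ell,w}$. The relevant monomials are closed under taking divisors. The usual bound on integer partitions shows that there are at most $(k+1)^2e^{C\sqrt J}$ of them. For $k,J=O(\log n)$, one evaluation therefore takes $Nn^{o(1)}$ arithmetic operations.

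\subsubsection{Pooling the Subpopulations}

Let $\bar U^{(1)}$ and $\bar U^{(2)}$ be the averages of the statistics built from $P^{(1)}$ and $P^{(2)}$, with weights $N_i/N_+$, where $N_+=\sum_iN_i$. Clip $\bar U^{(1)}$ to $[-\log M,\log M]$ and call the result $\tilde U$. Put $\hat\mu=\tilde U-\int\tilde U$. To obtain $\hat G$, center $\bar U^{(2)}-\tilde U\otimes\tilde U$ in each argument and discard its negative eigenvalues. The eigenfunctions $\hat\varphi_j$ of $\hat G$ are the estimated sufficient statistics.

\section{Theoretical Results}

Throughout, $n$ exceeds a constant, and
\[
r_{n,m}=(nm)^{-2s/(2s+1)},\qquad W=\frac{(\log n)^{s+1}}{m^s}.
\]

\subsection{Minimax Rates}

\begin{thm}\label{main}
Under (A1), there are positive constants $c_0,c_1,C_1$ such that each $R\in\{R_\mu,R_G,R_\varphi\}$ behaves as follows.
\begin{itemize}
\item[(a)] If $1\le m\le c_0\log n$, then $e^{-Cm}\le R\le C\varrho^{2m}$. If also $L\ge L_0(s,M)$, then
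\[
R_\mu\asymp\frac{\varrho^{2m}}{m^2},\qquad R_G\asymp\frac{\varrho^{2m}\log^2(m+1)}{m^2}.
\]
\item[(b)] If $c_0\log n<m\le c_1(\log n)^{1+1/(2s)}$, then
\[
r_{n,m}e^{cW}\le R\le r_{n,m}e^{CW}.
\]
\item[(c)] If $m\ge C_1(\log n)^{1+1/(2s)}$, then $R\asymp n^{-1}+r_{n,m}$.
\end{itemize}
\end{thm}
\begin{proof}
See Appendices B and C.
\end{proof}

The risks are nonincreasing in $m$. Hence, as $n\to\infty$, uniform consistency is possible exactly when $m\to\infty$. A polynomial rate is possible exactly when $m\gtrsim\log n$, and the rate $n^{-1}$ exactly when $m\gtrsim n^{1/(2s)}$.

The passage from (b) to (c) is abrupt. At the upper end of (b), the risk still exceeds $r_{n,m}$ by a factor $\exp(c\sqrt{\log n})$, which is larger than any power of $\log n$. Multiplying $m$ by a constant removes this factor. The theorem does not determine the constant multiplying $W$, nor the location of the transition between $c_1$ and $C_1$.

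Under pointwise loss the transition is gradual and comes later. Define $\bar R_\mu$ and $\bar R_G$ by replacing the integrated risks with $\sup_xE\{\hat\mu(x)-\mu(x)\}^2$ and $\sup_{x,y}E\{\hat G(x,y)-G(x,y)\}^2$.

\begin{thm}\label{point}
Under (A1), Theorem \ref{main}(a) also holds for $\bar R_\mu$ and $\bar R_G$. For every $m>c_0\log n$, both risks satisfy
\[
c\,(n^{-1}+r_{n,m}e^{cW})\le\bar R\le C\,(n^{-1}+r_{n,m}e^{CW}).
\]
In particular, $\bar R\asymp n^{-1}+r_{n,m}$ if and only if $m\gtrsim(\log n)^{1+1/s}$.
\end{thm}
\begin{proof}
See Appendices B and C.
\end{proof}

\subsection{Bias and Variance within a Subpopulation}

The upper bounds rest on a statement about a single density. Write $\delta=h_0^s$, $h=h_J$ and
\[
\calB(x,y)=P\{p(x),p(y)\}-F_p(x,y).
\]

\begin{prop}\label{bv}
There is a dyadic constant $h_*>0$ such that the following hold for $h_0\le h_*$, $J\ge0$, $1\le k\le N$ and $p\in\calP$.
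\begin{itemize}
\item[(i)] $\|\calB\|_\infty\le Ch^s\min(e^{C\delta J},2^{sJ/2})$.
\item[(ii)] If $\delta\sqrt J\le c$, then $\|\calB\|\le Ch^s$.
\item[(iii)] For all $x,y$,
\[
\var_pU(x,y)\le V(N):=\frac{C}{Nh}\sum_{j=0}^{k-1}\Big\{\frac{C(J+k)}{Nh_0}\Big\}^j .
\]
\end{itemize}
\end{prop}
\begin{proof}
See Appendix A.
\end{proof}

Thus $U$ can have the bias $h^s$ and the variance $1/(Nh)$ of a linear smoother, even when $Nh$ is far below one. Part (iii) leads to the choice $h_0\asymp\log n/m$. With $J\asymp\log n$, the conditions $\delta\sqrt J\lesssim1$ and $\delta J\lesssim1$ then give the thresholds in the two theorems.

\subsection{Heterogeneous Sample Sizes}

\begin{prop}\label{het}
Assume (A1).
\begin{itemize}
\item[(i)] If $\min_iN_i\ge C(\log N_+)^{1+1/(2s)}$, then each of $R_\mu,R_G,R_\varphi$ satisfies
\[
c\Big\{\frac1n+N_+^{-2s/(2s+1)}\Big\}\le R\le C\Big\{\frac{\sum_iN_i^2}{N_+^2}+N_+^{-2s/(2s+1)}\Big\}.
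\]
\item[(ii)] Suppose that $n_1\ge1$ further densities from $\nu$ are observed completely, in addition to $n$ samples of size $m$. If $L\ge L_0(s,M)$ and $m+\log(1+n_1)\le c_0\log n$, then
\[
R_\mu\asymp\frac{\varrho^{2m}}{m^2n_1},\qquad R_G\asymp\frac{\varrho^{2m}\log^2(m+1)}{m^2n_1}.
\]
\end{itemize}
\end{prop}
\begin{proof}
See Appendices B and C.
\end{proof}

The bounds in (i) agree when the sample sizes have a bounded coefficient of variation. Part (ii) idealizes the design that motivated Qiu, Dai and Zhu (2020), with a few large subpopulations and many small ones. Training on the large ones alone has risk of order $1/n_1$. Including the small ones reduces this by a factor exponential in $m$.

\subsection{Fitting a New Subpopulation}

\begin{cor}\label{fit}
Assume (A1), and let $R$ bound the integrated risks of $\hat\mu$ and $\hat G$. Given $N\ge1$ observations from a new density $p_0\sim\nu$ and any $K\ge1$, there is an estimator $\hat p_0$, based on these observations and on $\hat\mu,\hat\varphi_1,\dots,\hat\varphi_K$, whose Kullback--Leibler risk satisfies
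\[
E\,D(p_0\,\|\,\hat p_0)\le C\Big\{\sum_{j>K}\lambda_j+\frac{K\log(N+1)}{N}+R+\min\Big(\sqrt{KR},\frac{R}{\lambda_K-\lambda_{K+1}}\Big)\Big\}.
\]
\end{cor}
\begin{proof}
See Appendix D.
\end{proof}

Compared with Theorem 5.1 of Qiu, Dai and Zhu (2020), the pre-smoothing error is replaced by the rate in Theorem \ref{main}, and no condition links $K$, $n$ and $N$. The estimator uses aggregation in place of maximum likelihood, at the cost of a factor $\log(N+1)$ in the fitting term.

\appendix

\section{Proof of Proposition \ref{bv}}

The series $\sum_a|\chi_a|$ converges uniformly on a complex neighborhood of $[1/M,M]$. Both polynomials $P$ are therefore bounded near $[1/M,M]^2$ in $\mathbb C^2$, uniformly in $k$. Also,
\begin{equation}\label{dl}
\|d_0-p\|_\infty\le C\delta,\qquad \|d_\ell\|_\infty\le C\delta2^{-s\ell}\quad(\ell\ge1).
\end{equation}
Let $P_{ab}=\partial_u^a\partial_v^bP\{d_0(x),d_0(y)\}/(a!\,b!)$. For small $h_*$, Cauchy's estimate gives a constant $C_0$, independent of $k$, such that
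\begin{equation}\label{cauchy}
|P_{ab}|\le C_0^{a+b+1}.
\end{equation}

\subsection{Uniform Bias}

Put $S_x(z)=\sum_{\ell\ge1}2^{s\ell}d_\ell(x)z^\ell$, whose coefficients are bounded by $C\delta$. The coefficients of $p_z$ are absolutely summable, so
\begin{equation}\label{Bt}
\calB=\sum_{t>J}2^{-st}B_t,\qquad B_t=\sum_{a+b\ge1}P_{ab}\,[z^t]S_x^aS_y^b .
\end{equation}
There are $\binom{t-1}{j-1}$ ordered ways to write $t$ as a sum of $j$ positive integers. Hence
\begin{equation}\label{Bsup}
|B_t|\le\sum_{j\ge1}(C\delta)^j\binom{t-1}{j-1}=C\delta(1+C\delta)^{t-1}.
\end{equation}
Decrease $h_*$ until $1+C\delta\le2^{s/2}$. Summing over $t>J$ and using $h^s=\delta2^{-sJ}$ proves (i).

\subsection{Integrated Bias}

The following cancellation inequality replaces $t$ by $\sqrt t$ in the preceding count.

\begin{lem}\label{mart}
For $a+b=j\ge1$ and $t\ge1$, the $L^2$ norm in $(x,y)$ satisfies
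\[
\|[z^t]S_x^aS_y^b\|\le C\delta\,(C\delta\sqrt t)^{j-1}.
\]
\end{lem}

\begin{proof}
We may assume $j\le t$, since otherwise the coefficient vanishes. The product $\binom jbS_x^aS_y^b$ is the average of $\omega^{-b}(S_x+\omega S_y)^j$ over $|\omega|=1$. It therefore suffices to treat $S^j$, where $S=S_x+\omega S_y=\sum_\ell\xi_\ell z^\ell$. We may set $\xi_\ell=0$ for $\ell>t$.

Regard $[0,1]^2$ as a probability space, and let $\calF_i$ be generated by the dyadic squares of side $h_i$. The function $\xi_\ell$ has mean zero on each square of $\calF_{\ell-1}$. On each square of $\calF_\ell$ it is a polynomial of degree at most $q$ bounded by $C\delta$, so it has Lipschitz constant at most $C\delta/h_\ell$ there. Its martingale differences $\xi_{\ell i}=E(\xi_\ell\mid\calF_i)-E(\xi_\ell\mid\calF_{i-1})$ thus satisfy
\[
\xi_\ell=\sum_{i\ge\ell}\xi_{\ell i},\qquad |\xi_{\ell i}|\le\delta_12^{\ell-i},\qquad\delta_1=C\delta .
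\]
Put $\theta=e^{-j/t}$ and
\[
D_i=\sum_{\ell\le i}\theta^\ell\xi_{\ell i}z^\ell,\qquad \sigma_i=\delta_1\sum_{\ell=1}^i\theta^\ell2^{\ell-i}.
\]
Then $S(\theta z)=\sum_iD_i$, with uniform convergence of the coefficients. Young's convolution inequality gives
\begin{equation}\label{young}
\sum_i\sigma_i^2\le4\delta_1^2\sum_{\ell\ge1}\theta^{2\ell}\le2\delta_1^2t/j .
\end{equation}

For a polynomial $Y$ in $z$ with coefficients in $L^2$, let $\|Y\|_*=\max_r\|[z^r]Y\|$. The triangle inequality gives $\|D_iY\|_*\le\sigma_i\|Y\|_*$. For $0\le\tau\le1$ define
\[
Y_{i,\tau}=\sum_{i'<i}D_{i'}+\tau D_i,\qquad v_{i,\tau}=\delta_1^2+\sum_{i'<i}\sigma_{i'}^2+\tau\sigma_i^2 .
\]
We claim that, for every integer $\alpha\ge1$,
\begin{equation}\label{claim}
\|Y_{i,\tau}^\alpha\|_*\le A_\alpha(v_{i,\tau}),\qquad A_\alpha(v)=\delta_13^\alpha\sqrt{\alpha!}\;v^{(\alpha-1)/2}.
\end{equation}
For $\alpha=1$ the left side is at most $2\delta_1$.

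For $\alpha\ge2$, fix an endpoint $(I,\tau_I)$, put $v=v_{I,\tau_I}$, and let $\tau_i=1$ for $i<I$. Taylor's formula gives
\begin{equation}\label{ito}
Y_{I,\tau_I}^\alpha=\alpha\sum_{i\le I}\tau_iD_iY_{i,0}^{\alpha-1}
+\alpha(\alpha-1)\sum_{i\le I}\int_0^{\tau_i}(\tau_i-\tau)D_i^2Y_{i,\tau}^{\alpha-2}\,d\tau .
\end{equation}
Each coefficient of the first sum is a sum of orthogonal martingale differences. Since $A_{\alpha-1}$ is nondecreasing, the induction hypothesis bounds the first term by
\[
\alpha\Big\{\int_0^vA_{\alpha-1}(w)^2\,dw\Big\}^{1/2}=\frac13\sqrt{\frac{\alpha}{\alpha-1}}\,A_\alpha(v).
\]
For $\alpha=2$ this equals $6\delta_1\sqrt v$. In that case the coefficient of $z^r$ in the second term is bounded by
\[
\delta_1^2\sum_{\ell+\ell'=r}\ \sum_{i\ge\max(\ell,\ell')}2^{\ell+\ell'-2i}
=\frac43\delta_1^2\sum_{\ell+\ell'=r}2^{-|\ell-\ell'|}\le4\delta_1\sqrt v .
\]
Since $10\le9\sqrt2$, the claim holds for $\alpha=2$. For $\alpha\ge3$, the second term of \eqref{ito} is bounded by
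\[
\alpha(\alpha-1)\int_0^vA_{\alpha-2}(w)\,dw=\frac29\sqrt{\frac{\alpha}{\alpha-1}}\,A_\alpha(v).
\]
As $(1/3+2/9)\sqrt{3/2}<1$, this proves \eqref{claim}.

Finally take $\alpha=j$ and let $i\to\infty$. By \eqref{young}, $v_{i,\tau}\le3\delta_1^2t/j$. Using $\theta^{-t}=e^j$ and $j!\le j^{j-1}$, we obtain
\[
\|[z^t]S^j\|\le e^jA_j(3\delta_1^2t/j)\le3e\delta_1\big(3e\sqrt3\,\delta_1\sqrt t\big)^{j-1}.\qedhere
\]
\end{proof}

If $\delta\sqrt J$ is small enough, then \eqref{cauchy} and Lemma \ref{mart} give $\|B_t\|\le C\delta$ for $t\le2J$. For $t>2J$, \eqref{Bsup} gives $2^{-st}|B_t|\le C\delta2^{-st/2}$. Each range contributes at most $C\delta2^{-sJ}$ to \eqref{Bt}, which proves (ii).

\subsection{Variance}

Fix $x,y$, and expand $F_{p+g}=F_p+\sum_{j=1}^k\int F_j\,g^{\otimes j}$ with symmetric kernels $F_j$. In the Hoeffding (1948) decomposition of $U$, the term of order $j$ is the U-statistic whose kernel is $F_j$ centered under $p$ in each argument. These terms are orthogonal, and centering is a contraction. Hence
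\begin{equation}\label{hoeff}
\var_pU\le\sum_{j=1}^k\binom Nj^{-1}M^j\|F_j\|^2 .
\end{equation}
Write $|\ell|=\ell_1+\dots+\ell_j$, with all $\ell_r\ge0$. Differentiating \eqref{F} gives
\[
F_j=\sum_{w\in\{x,y\}^j}\ \sum_{|\ell|\le J}c_{w,\ell}\bigotimes_{r=1}^j\kappa_{\ell_r}(w_r,\cdot),\qquad
c_{w,\ell}=\frac1{j!}\sum_{t\le J-|\ell|}[z^t]\,\partial_u^a\partial_v^bP\{p_z(x),p_z(y)\}.
\]
Here $x$ and $y$ are treated as distinct labels, which occur $a$ and $b$ times in $w$. By \eqref{dl} and \eqref{cauchy}, for small $h_*$,
\[
|c_{w,\ell}|\le\sum_{a',b'\ge0}\binom{a+a'}a\binom{b+b'}bC_0^{j+a'+b'+1}(C\delta)^{a'+b'}\le C^j .
\]
For fixed $w$, tensor products with different $\ell$ are orthogonal, because the $\kappa_\ell$ are kernels of mutually orthogonal projections. Also $\|\kappa_\ell(x,\cdot)\|^2\le C2^\ell/h_0$. Therefore
\[
\|F_j\|^2\le\Big(\frac C{h_0}\Big)^j\sum_{t\le J}2^t\binom{t+j-1}{j-1}
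\le\Big(\frac C{h_0}\Big)^j2^{J+1}\frac{(J+k)^{j-1}}{(j-1)!}.
\]
Substituting this and $\binom Nj^{-1}\le(j/N)^j\le e^jj!/N^j$ into \eqref{hoeff} proves (iii). \qed

\section{Upper Bounds}

Proposition \ref{bv}(i) implies $|F_p|\le C$. Conditioning on the densities, the integrated risk of either $\bar U$ for its target is therefore at most
\begin{equation}\label{risk}
C\Big[e_k^2+\sup_{p\in\calP}\|\calB\|^2+\sum_i\frac{N_i^2}{N_+^2}\{1+V(N_i)\}\Big].
\end{equation}
The same bound holds pointwise with $\|\calB\|_\infty$ in place of $\|\calB\|$. Clipping, centering and forming $\tilde U\otimes\tilde U$ change the bounds only by constants. Discarding negative eigenvalues cannot increase the integrated error; we omit that step under pointwise loss. The bounds for $R_\varphi$ follow from $\min_\pm\|\hat\varphi_1\pm\varphi_1\|\le2\sqrt2\|\hat G-G\|/\gamma$ (Bosq 2000, Lemma 4.3).

\subsection{Samples of at Most Logarithmic Size}

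We treat Theorem \ref{main}(a), its pointwise version and Proposition \ref{het}(ii) together, allowing $n_1=0$. Put $T=m+\log(1+n_1)$, and choose $k=m$, $h_0=h_*$ and $J=\lceil AT\rceil$. For a large constant $A$, Proposition \ref{bv}(i) gives
\[
\|\calB\|_\infty^2\le C2^{-sJ}\le C(\varrho/2)^{2m}/(1+n_1).
\]
Since $(1+J/m)^m\le e^J$, part (iii) gives $V(m)\le C^m(2e)^J\le e^{CT}$. If $T\le c_0\log n$ with $c_0$ small, the last term of \eqref{risk} is also at most $C(\varrho/2)^{2m}/(1+n_1)$.

For $n_1=0$, the bounds now follow from \eqref{ek}. For $n_1\ge1$, add to $\bar U$ the average, over the completely observed densities, of the residual $\log p(x)-P^{(1)}$ or $\log p(x)\log p(y)-P^{(2)}$. This removes the bias due to polynomial approximation and adds variance at most $e_m^2/n_1$.

\subsection{Larger Samples}

Let $m=\min_iN_i$, and suppose $m\ge C\log N_+$. Choose $k\asymp\log N_+$ with $e_k^2\le1/N_+$, and a dyadic $h\asymp N_+^{-1/(2s+1)}$. Let $h_0$ be the smallest dyadic number that is at least $\max(h,A\log N_+/m)$, and let $J=\log_2(h_0/h)$.

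Take $A$ large, and then take the constant in $m\ge C\log N_+$ large. Then $h_0\le h_*$, $k\le m$ and $J+k\le C\log N_+$, and the geometric series in Proposition \ref{bv}(iii) has ratio at most $1/2$. So $V(N_i)\le C/(N_ih)$, and the last term of \eqref{risk} is at most $\sum_iN_i^2/N_+^2+C/(N_+h)$.

Either $J=0$ or $h_0\le2A\log N_+/m$. In both cases
\[
\delta J\le C\frac{(\log N_+)^{s+1}}{m^s},\qquad \delta\sqrt J\le C\frac{(\log N_+)^{s+1/2}}{m^s}.
\]
Proposition \ref{bv}(ii) now gives the upper bound in Proposition \ref{het}(i).

For equal sizes, discard observations so that $m\le\lceil n^{1/(2s)}\rceil$, which makes $\log N_+\asymp\log n$. Proposition \ref{bv}(ii) then gives Theorem \ref{main}(c), and Proposition \ref{bv}(i) gives the upper bounds in Theorems \ref{main}(b) and \ref{point}. In the remaining range $c_0\log n<m<C\log n$ we have $W\asymp\log n$. The stated upper bounds hold there after enlarging $C$, because the estimator of Appendix B.1, applied to $\lfloor c_0\log n\rfloor$ observations per sample, has bounded risk.

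\section{Lower Bounds}

We use Le Cam's two-point bound and Assouad's lemma (Tsybakov 2009, Chapter 2). The first is needed in the following form. If two populations have parameters at distance $d$, and the squared Hellinger distance between their laws for one subpopulation is at most $1/n$, then the minimax squared risk is at least $cd^2$.

\subsection{A Multiresolution Pair of Populations}

Fix a smooth $\phi$, supported in $[-1,1]$ and equal to one on $[-1/2,1/2]$, with $\int\phi=0$. For $0<h_0\le1/4$, not necessarily dyadic, put $h_\ell=2^{-\ell}h_0$ and $\phi_\ell(x)=\phi\{(x-1/2)/h_\ell\}$. These functions are orthogonal, since each has integral zero and is supported where the earlier ones equal one. For an integer $B\ge1$ and a small constant $\eta_0$, define
\[
u_\vartheta=\varepsilon\sum_{\ell=1}^B2^{-s\ell}\cos(\ell\vartheta)\,\phi_\ell,\qquad \varepsilon=\eta_0h_0^s\le1/2 .
\]
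This function is supported in an interval $I$ of length $h_0$, and $|u_\vartheta|\le C\varepsilon$. The derivatives of the $\phi_\ell$ have essentially disjoint supports, so $|u_\vartheta^{(q+1)}(x)|\le C\eta_0|x-1/2|^{s-q-1}$. By integration, the H\"older constant of $u_\vartheta$ is at most $C\eta_0$, uniformly in $B$.

Fix also a small nonzero smooth function $v$, supported in $(0,1/4)$ and odd about $1/8$. Put $\beta=\artanh v$, so that $\int\beta=0$. Choosing $\eta_0$ small after $v$, we have
\[
p=1+\xi v-u_\vartheta\in\calP\qquad\text{for all }\xi\in\{-1,1\},\ \vartheta\in[0,2\pi].
\]
Let $E_0$ refer to independent uniform $\xi$ and $\vartheta$. For an integer $J\ge1$ and $0<\tau\le1$, define $\nu_\pm$ by giving $(\xi,\vartheta)$ the density $1\pm\tau\zeta\cos J\vartheta$ relative to this law. We take $\zeta=1$ when estimating $\mu$, and $\zeta=\xi$ when estimating $G$ or $\varphi_1$.

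\subsubsection{Separation of the Parameters}

Put
\[
g(x)=-E_0[\cos(J\vartheta)\log\{1-u_\vartheta(x)\}],\qquad\bar g=g-\int g .
\]
Since $g$ is supported in $I$, we have $\|\bar g\|^2\ge\frac34\|g\|^2$. Note that
\[
\log p=\tfrac12\log(1-v^2)+\xi\beta+\log(1-u_\vartheta).
\]
For $\zeta=1$ this gives $\mu_+-\mu_-=-2\tau\bar g$. For $\zeta=\xi$ both marginals remain uniform, so
\[
G_\pm=\beta\otimes\beta+H\mp\tau(\beta\otimes\bar g+\bar g\otimes\beta).
\]
Here $H$ is the covariance of $\log(1-u_\vartheta)-\int\log(1-u_\vartheta)$ under $E_0$. We have $H\beta=0$ and $\bar g\perp\beta$, and hence $\|G_+-G_-\|\ge c\tau\|g\|$.

For small $\eta_0$, both covariances are small perturbations of $\beta\otimes\beta$ and have eigengap at least $\|\beta\|^2/2\ge\gamma$. Reflection in the direction $\beta$ interchanges them, so they share $\lambda_1$. Their leading eigenfunctions are proportional to $\beta\mp w$, where
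\[
w=\tau\|\beta\|^2(\lambda_1-H)^{-1}\bar g\perp\beta,\qquad c\tau\|g\|\le\|w\|\le\|\beta\|.
\]
Thus all three parameters are separated in $L^2$ by at least $c\tau\|g\|$. For pointwise loss, the contrasts $\mu(1/2)-\mu(1)$ and $G(1/2,y)-G(1,y)$, at a fixed $y$ with $\beta(y)\ne0$, are separated by at least $c\tau g(1/2)$.

Now consider the interval of length $h_B$ about $1/2$, on which all of $\phi_1,\dots,\phi_B$ equal one. There $u_\vartheta$ has nonnegative Fourier coefficients in $\vartheta$. Expand $-\log(1-u)=\sum_ju^j/j$ and keep only products of positive frequencies. This gives, on that interval,
\begin{equation}\label{sep}
g\ge2^{-sJ}\sum_{j=1}^J\frac{a_j}{j}\Big(\frac\varepsilon2\Big)^j,
\end{equation}
where $a_j$ counts the ordered ways to write $J$ as a sum of $j$ integers in $[1,B]$.

If $B=J$, the sum equals $\{(1+\varepsilon/2)^J-1\}/J$. By the arithmetic--geometric mean inequality, this is at least $(\varepsilon/2)(1+\varepsilon/2)^{(J-1)/2}$. Therefore
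\begin{equation}\label{sep1}
g(1/2)\ge c\,h_J^se^{\varepsilon J/5}\qquad(B=J).
\end{equation}

For integrated loss take $B=2\lceil10/\varepsilon\rceil$. Place $J$ points in a row, and cut each of the $J-1$ gaps independently with probability $\varepsilon/(2+\varepsilon)$. Then
\[
\sum_ja_j(\varepsilon/2)^{j-1}=(1+\varepsilon/2)^{J-1}\Pr(\text{every piece has at most $B$ points}).
\]
Divide the gaps into consecutive blocks of length $B/2$. The event occurs if each complete block contains a cut, so its probability is at least $(1-e^{-4})^{2J/B}\ge e^{-\varepsilon J/100}$. Using $1/j\ge1/J$ in \eqref{sep} and integrating gives
\begin{equation}\label{sep2}
\|g\|^2\ge c\,\frac{h_02^{-B}}{J^2}\,h_J^{2s}e^{2\varepsilon J/5}\qquad(B=2\lceil10/\varepsilon\rceil).
\end{equation}

\subsubsection{Closeness of the Sampling Distributions}

\begin{lem}\label{hell}
There is a constant $\eta>0$ with the following property. If $mh_0\le\eta J$, then for every $B$ the squared Hellinger distance between the laws of $m$ observations under $\nu_+$ and $\nu_-$ is at most $C_2mh_J^{2s+1}e^{\varepsilon J/5}$.
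\end{lem}

\begin{proof}
Reveal $\xi$, which is uniform under both populations, and condition on it. The two joint densities are $Q_0\pm\tau\zeta\Delta$, where
\[
Q_0=E_\vartheta\prod_{i\le m}p_\vartheta(x_i),\qquad\Delta=E_\vartheta\Big[\cos(J\vartheta)\prod_{i\le m}p_\vartheta(x_i)\Big]
\]
and $\vartheta$ is uniform. Their squared Hellinger distance is at most $2\int\Delta^2/Q_0$.

Since $E_\vartheta u_\vartheta=0$, we have $E_\vartheta\log(1-u_\vartheta)\ge-b$ with $b=C\varepsilon^2$. Jensen's inequality gives $Q_0\ge\prod_i\underline p(x_i)$, where $\underline p=e^{-b}$ on $I$ and $\underline p=1+\xi v$ elsewhere. Since $\int u_\vartheta=0$,
\[
\int\frac{p_\vartheta p_{\vartheta'}}{\underline p}=A+e^b\langle u_\vartheta,u_{\vartheta'}\rangle,\qquad A=1+(e^b-1)h_0 .
\]
For independent uniform $\vartheta,\vartheta'$, it follows that
\[
\int\frac{\Delta^2}{Q_0}\le\sum_{j=1}^m\binom mjA^{m-j}e^{bj}\,E\big[\cos(J\vartheta)\cos(J\vartheta')\langle u_\vartheta,u_{\vartheta'}\rangle^j\big].
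\]
By orthogonality of the $\phi_\ell$, the expectation equals
\[
(\|\phi\|^2\varepsilon^2h_0)^j\sum_{1\le\ell_1,\dots,\ell_j\le B}2^{-(2s+1)|\ell|}\Big\{E_\vartheta\Big[\cos(J\vartheta)\prod_r\cos(\ell_r\vartheta)\Big]\Big\}^2 .
\]
The squared factor is at most one, and it vanishes when $|\ell|<J$. With $\Lambda=Cmh_0\varepsilon^2$, we obtain
\[
\int\frac{\Delta^2}{Q_0}\le e^\Lambda\sum_{t\ge J}2^{-(2s+1)t}\sum_{j\ge1}\frac{\Lambda^j}{j!}\binom{t-1}{j-1}
\le\Lambda\sum_{t\ge J}2^{-(2s+1)t}e^{\Lambda+2\sqrt{\Lambda t}} .
\]
The last step uses $\sum_{i\ge0}x^i/(i!)^2\le e^{2\sqrt x}$. For small $\eta$, the bound $\Lambda\le C\eta\varepsilon^2J$ implies $\Lambda+2\sqrt{\Lambda t}\le\varepsilon t/5$ for all $t\ge J$. Summing the geometric series completes the proof.
\end{proof}

\subsection{The Intermediate Regime}

Let $c_0\log n<m\le(\log n)^{1+1/s}$. Take $\tau=1$ and $h_0=\eta_1\log n/m$, where $\eta_1=\min\{c_0/4,\eta/(2s+1)\}$. Let $J$ be the smallest positive integer with
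\[
C_2\,nm\,h_J^{2s+1}e^{\varepsilon J/5}\le1 .
\]
Since $\log(1/h_0)=O(\log\log n)$, for large $n$ we have $\log n/(2s+1)\le J\le C\log n$. Thus Lemma \ref{hell} and Le Cam's bound apply, and $\varepsilon J\asymp W$. Minimality of $J$ gives
\[
h_J^{2s}e^{2\varepsilon J/5}\ge c\,r_{n,m}e^{\varepsilon J/5}\ge c\,r_{n,m}e^{cW}.
\]
Together with \eqref{sep1}, this proves the lower bound $c\,r_{n,m}e^{cW}$ under pointwise loss.

Under integrated loss, \eqref{sep2} and $B\le C\log n/W$ give
\[
R\ge c\,r_{n,m}\exp\Big(cW-C\frac{\log n}{W}-C\log\log n\Big).
\]
If $m\le c_1(\log n)^{1+1/(2s)}$, then $W\ge c_1^{-s}\sqrt{\log n}$ and $\log n/W\le c_1^{2s}W$. For small $c_1$ the first term in the exponent dominates. This proves the lower bound in Theorem \ref{main}(b).

\subsection{The Exponential Regime}

Take $B=1$, $h_0=1/4$, $\tau=1$ and $J=m+1$. The likelihood of a sample has degree at most $m$ in $\cos\vartheta$, so the two sampling distributions coincide. By \eqref{sep}, $\|g\|\ge e^{-Cm}$. Hence $R\ge e^{-Cm}$.

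For the exact order, choose smooth densities $p^0,p^1$ with values in $[1/M,M]$ that equal $1/M$ and $M$, respectively, on a short interval $I_1$, and that agree on another interval $I_2$. Let $L_0(s,M)$ be the larger of their H\"older constants. For $L\ge L_0$,
\[
p_\vartheta=\tfrac12(1+\cos\vartheta)p^0+\tfrac12(1-\cos\vartheta)p^1\in\calP .
\]
Give $\vartheta$ the density $1\pm\tau\cos J\vartheta$ relative to the uniform law, with $J=m+1$. Samples of size $m$ again have identical laws. By \eqref{cheb}, the average of $f$ over $I_1$ minus its average over $I_2$ is a constant plus
\[
Y=-\sum_{a\ne0}\frac{\varrho^{|a|}}{|a|}e^{\mathrm ia\vartheta}.
\]
The two means of $Y$ are $\mp\tau\varrho^J/J$. Their squares agree, so the two variances differ by
\[
2\tau E_0(Y^2\cos J\vartheta)\ge2\tau\varrho^J\sum_{a=1}^{J-1}\frac1{a(J-a)}\ge4\tau\varrho^J\frac{\log(m+1)}J .
\]
The mean and variance of this contrast are fixed bounded linear functionals of $\mu$ and $G$ on $L^2$. Taking $\tau=1$ completes Theorem \ref{main}(a). With $\tau=c/\sqrt{n_1}$, the Kullback--Leibler divergence between the laws of $n_1$ complete densities is bounded by a small constant. This completes Proposition \ref{het}(ii).

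\subsection{The Two Classical Terms}

The arguments in this subsection allow arbitrary sample sizes. First take $B=J=1$, $h_0=1/4$ and $\tau=c/\sqrt n$ in Appendix C.1. Even if $(\xi,\vartheta)$ is revealed, the squared Hellinger distance is at most $1/n$. Since $\|g\|\ge c$ by \eqref{sep}, we get $R\ge c/n$.

Next let $T\asymp N_+^{1/(2s+1)}$ be an integer. Place rescaled copies $v_1,\dots,v_T$ of a smooth odd bump on disjoint intervals in $[3/8,5/8]$, with widths of order $1/T$ and heights a small multiple of $T^{-s}$. For $\omega\in\{-1,1\}^T$, put $v_\omega=\sum_i\omega_iv_i$. For the mean, use the nonrandom density $1+v_\omega$. For the other targets, use $1+\xi(v+v_\omega)$ with a uniform sign $\xi$, which gives
\[
G=\beta_\omega\otimes\beta_\omega,\qquad\varphi_1=\beta_\omega/\|\beta_\omega\|,\qquad\beta_\omega=\beta+\sum_i\omega_i\artanh v_i .
\]
The norm of $\beta_\omega$ does not depend on $\omega$, and $G\beta=\|\beta\|^2\beta_\omega$. For each target, squared distances are therefore at least $cT^{-2s-1}$ times the Hamming distance. Even with the signs $\xi$ revealed, neighboring $\omega$ give data laws with Kullback--Leibler divergence at most $CN_+T^{-2s-1}\le C$. Assouad's lemma yields $R\ge cT^{-2s}\asymp N_+^{-2s/(2s+1)}$.

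This completes Theorem \ref{main}(c) and Proposition \ref{het}(i). Pointwise risks dominate integrated risks, and $W\le1$ when $m\ge(\log n)^{1+1/s}$. The remaining lower bounds of Theorem \ref{point} follow.

\section{Proof of Corollary \ref{fit}}

Let $\Gamma$ and $\hat\Gamma$ project onto $K$ leading eigenfunctions of $G$ and $\hat G$, and put $\mathcal E=\langle G,\Gamma-\hat\Gamma\rangle$. The variational characterization of these projections gives the standard inequalities (see Rei\ss{} and Wahl 2020)
\[
\tfrac12(\lambda_K-\lambda_{K+1})\|\Gamma-\hat\Gamma\|^2\le\mathcal E\le\|\hat G-G\|\,\|\Gamma-\hat\Gamma\|.
\]
Since $\|\Gamma-\hat\Gamma\|^2\le2K$, we have $E\mathcal E\le\min\{\sqrt{2KR},\,2R/(\lambda_K-\lambda_{K+1})\}$. The centered log-density $f_0$ of $p_0$ is independent of the training data, so
\[
E\|(f_0-\hat\mu)-\hat\Gamma(f_0-\hat\mu)\|^2\le\sum_{j>K}\lambda_j+E\mathcal E+R .
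\]

The coordinates of $\hat\Gamma(f_0-\hat\mu)$ lie in the ball of radius $2\log M$ in $\mathbb R^K$. Take an $N^{-1/2}$-net of this ball with log-cardinality at most $CK\log(N+1)$. For each net point $\theta$, clip $\hat\mu+\sum_j\theta_j\hat\varphi_j$ to $[-2\log M,2\log M]$, call the result $f_\theta$, and let $p_\theta\propto e^{f_\theta}$. Clipping does not increase the distance to $f_0$. Since both functions are bounded, a second-order expansion of the log-normalizing constant gives $D(p_0\,\|\,p_\theta)\le C\|f_0-f_\theta\|^2$.

For any $Q$ candidate densities, the progressive mixture estimator has Kullback--Leibler risk at most that of the best candidate plus $\log Q/(N+1)$ (Yang 2000). Apply it to the $p_\theta$, conditionally on $p_0$ and the training data, and take expectations. \qed

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

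Belhakem, R. (2026). Pooled functional principal components under noisy and random sampling. arXiv:2612.19308.

Bosq, D. (2000). \emph{Linear Processes in Function Spaces}. Springer.

Cai, T. T. and M. G. Low (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Ann. Statist.} 39, 1012--1041.

Cai, T. T. and M. Yuan (2011). Optimal estimation of the mean function based on discretely sampled functional data: Phase transition. \emph{Ann. Statist.} 39, 2330--2355.

Cohen, A., R. DeVore and C. Schwab (2011). Analytic regularity and polynomial approximation of parametric and stochastic elliptic PDE's. \emph{Anal. Appl.} 9, 11--47.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. \emph{Ann. Math. Statist.} 19, 293--325.

Hron, K., A. Menafoglio, M. Templ, K. Hr\r{u}zov\'a and P. Filzmoser (2016). Simplicial principal component analysis for density functions in Bayes spaces. \emph{Comput. Statist. Data Anal.} 94, 330--350.

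Kerkyacharian, G. and D. Picard (1996). Estimating nonquadratic functionals of a density using Haar wavelets. \emph{Ann. Statist.} 24, 485--507.

Kneip, A. and K. J. Utikal (2001). Inference for density families using functional principal component analysis. \emph{J. Amer. Statist. Assoc.} 96, 519--542.

Lee, J. and E. H. Kennedy (2026). Minimax rates for learning smooth populations of parameters. arXiv:2610.04135.

Lepski, O., A. Nemirovski and V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields} 113, 221--253.

\emph{Minimax rates for Wasserstein barycenters and quantile covariance kernels: Three sampling regimes} (2026). arXiv:2612.35086.

Petersen, A. and H.-G. M\"uller (2016). Functional data analysis for density functions by transformation to a Hilbert space. \emph{Ann. Statist.} 44, 183--218.

Qiu, J., X. Dai and Z. Zhu (2020). Nonparametric estimation of repeated densities with heterogeneous sample sizes. arXiv:2012.10009.

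Rei\ss, M. and M. Wahl (2020). Nonasymptotic upper bounds for the reconstruction error of PCA. \emph{Ann. Statist.} 48, 1098--1123.

\emph{Replication design, identification and minimax estimation of nonlinear latent covariance} (2026). arXiv:2612.09269.

Robins, J., L. Li, E. Tchetgen and A. van der Vaart (2008). Higher order influence functions and minimax estimation of nonlinear functionals. \emph{IMS Collections} 2, 335--421.

Smolyak, S. A. (1963). Quadrature and interpolation formulas for tensor products of certain classes of functions. \emph{Soviet Math. Dokl.} 4, 240--243.

Steyer, L. and S. Greven (2023). Principal component analysis in Bayes spaces for sparsely sampled density functions. arXiv:2309.11352.

Tian, K., W. Kong and G. Valiant (2017). Learning populations of parameters. \emph{Advances in Neural Information Processing Systems} 30.

Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

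Vinayak, R. K., W. Kong, G. Valiant and S. Kakade (2019). Maximum likelihood estimation for learning populations of parameters. \emph{Proc. 36th International Conference on Machine Learning}.

Wu, Y. and P. Yang (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. \emph{IEEE Trans. Inform. Theory} 62, 3702--3720.

Yan, S. and F. Yao (2026). Functional principal component analysis: Minimax optimality from sparse to dense designs and beyond. arXiv:2611.24228.

Yang, Y. (2000). Mixing strategies for density estimation. \emph{Ann. Statist.} 28, 75--87.

Yao, F., H.-G. M\"uller and J.-L. Wang (2005). Functional data analysis for sparse longitudinal data. \emph{J. Amer. Statist. Assoc.} 100, 577--590.

Zhang, X. and J.-L. Wang (2016). From sparse to dense functional data and beyond. \emph{Ann. Statist.} 44, 2281--2321.

\endgroup
\end{document}
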